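\documentclass[conference]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\def\eps{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\rm {\em Proof}:}{\hfill$\square$}

\begin{document}
\title{Fresh Tests from Reused Data in\\ Post-Selections and Deep Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An error measured on data that took part in a Post-Selection is not a test result, but collecting new data for every test is expensive. Can reused data behave as new data? We consider $k$ experiments, each chosen after the earlier results are known. Each is designed for $m$ new data points and is differentially private. It is otherwise arbitrary: it may select a network, train one, or output a confidence region. We prove that $\tilde O(m\sqrt k+m^2)$ points suffice to give every result, conditionally on the past, the distribution that it would have on new data, up to any fixed total variation error. We also prove matching lower bounds. The optimal amount of data is $\min\{km,\;m^2+m\sqrt k\}$, up to logarithmic factors. Thus no protocol improves on data splitting by more than a constant factor during the first $m$ rounds, and the next $m^2$ rounds are almost free. The theorem requires no loss function, and its bound does not depend on the size of the data domain or of the outputs.
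\end{abstract}

\section{Introduction}
\label{SE:intro}

Post-Selection is the practice of training many networks and reporting the one that does best on held-out data. Weng \cite{Weng24} argues that the reported error is not a test result, because the held-out data took part in the selection. He gives classifiers for which even nested cross-validation reports zero error, and he asks for a new test on data that the trainer has never held.

Research is iterative, however, and each test result shapes the next experiment. If one experiment needs $m$ new points, then $k$ experiments use $km$ points.

Can a much smaller data set do the work of $k$ new ones?

Adaptive data analysis answers this question for averages. Dwork et al.\ \cite{DFH15a} and Bassily et al.\ \cite{BNS16} showed that differential privacy \cite{DMNS06} keeps adaptively chosen sample averages, and other statistics of low sensitivity, close to their expectations. Gribelyuk et al.\ \cite{GLL26} recently showed that $\tilde O(\sqrt k/\alpha+1/\alpha^2)$ points suffice for $k$ averages at accuracy $\alpha$. This nearly matches the lower bound that follows from \cite{SU15}. Blanc \cite{Blanc23} treats computations on small subsamples that have few possible outputs.

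Many conclusions are not averages. The coverage of a confidence region, or the behavior of a trained network, depends on the joint distribution of all $m$ input points. A bias that is harmless in one point can become large when it is repeated in $m$ points.

The known guarantee for arbitrary events is max-information \cite{DFH15b,RRST16}. It needs a total privacy loss of order $1/\sqrt n$ on $n$ points. For $k$ subsampled experiments this means $n\approx km^2$, which is worse than splitting the data. Perfect generalization \cite{CLN16} and replicability also control the whole output distribution. But the conversion from privacy to these notions already turns $m$ points into about $m^2$ for a single experiment \cite{BGH23}.

This paper adds three results.

(1) Fresh tests. For $\eps$-private experiments, $\tilde O(\eps m\sqrt k+m^2)$ points suffice to make every result nearly distributed as on new data (Theorem~\ref{TM:fresh}). Approximate privacy is allowed. The first term is the amount of data at which subsampling and composition give a total privacy loss of order one. So for large $k$, freshness costs essentially no more than this weak level of privacy.

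(2) Rare events. For pure privacy, a protocol with the same leading term at most doubles the probability of every failure event, apart from a small total error (Theorem~\ref{TM:rare}). Hence all $k$ conclusions can be made correct together, for any statistical task that a purely private experiment solves with high confidence.

(3) Optimality. The term $\eps m\sqrt k$ is necessary up to logarithms. For $\eps=1$, so is $\min\{km,m^2\}$, even to preserve the coverage of confidence sets. This determines the optimal amount of data for every $k$ (Theorem~\ref{TM:price}).

Our protocol builds on an idea of \cite{GLL26}: reweight a privately used sample, and let separate data detect when the weights are wrong. We also use their theorem as a subroutine. The test-and-update pattern goes back to private multiplicative weights \cite{HR10}, and the counting of rare alarms to \cite{DFH15b,BH15}.

For averages, the query that fails is itself the direction in which to correct the weights. A general experiment supplies no such direction. The main new step, Lemma~\ref{LM:witness}, constructs one from $O(m)$ sacrificed points. It is efficient enough that $O(m)$ corrections suffice, however large $k$ is. Reductions from functions of several points to functions of one point appear in another setting in \cite{FG17}.

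Section~\ref{SE:post} defines freshness, and Section~\ref{SE:proto} gives the protocol. Sections~\ref{SE:fresh}, \ref{SE:rare} and \ref{SE:lower} prove (1), (2) and (3). Section~\ref{SE:issues} states the limitations, and Section~\ref{SE:concl} concludes.

\section{Post-Selection and Fresh Tests}
\label{SE:post}

All data domains and output sets are finite. An {\em experiment} is a randomized map $A:X^m\to Y$. It is {\em $(\eps,\delta)$-private} if
\[
\Pr[A(x)\in B]\le e^{\eps}\Pr[A(x')\in B]+\delta
\]
for every $B\subseteq Y$ and all inputs $x,x'$ that differ in one point. We assume $1/m\le\eps\le1$.

Let $A[Q]$ be the distribution of the output when the $m$ inputs are drawn independently from $Q$. For a list $V$ of points, let $A\langle V\rangle$ be the distribution of the output when the inputs are drawn from $V$ without replacement. We write $Qg=\sum_xQ(x)g(x)$, and $\TV$ for total variation distance.

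For example, suppose that a trainer has fitted many networks, in any way, on his own data. An experiment counts their mistakes $e_j$ on $m/2$ validation points and selects network $j$ with probability proportional to $\exp(-\eps e_j/2)$ \cite{MT07}. It then reports the mistakes of the winner on the other $m/2$ points, with Laplace noise of scale $1/\eps$, rounded and clipped. This is a Post-Selection followed by a real test, and it is $(\eps,0)$-private. Another example is the private training of a deep network, with all its weights as the output.

A {\em custodian} holds $n$ independent points from an unknown distribution $P$. In round $t=1,\dots,k$, the trainer submits an $(\eps,\delta)$-private experiment $A_t$, and the custodian returns a result $y_t$. The trainer may know $P$ and may use all earlier results.

We call the custodian {\em $(\eta,\beta)$-fresh} if the following holds for every $P$ and every trainer. There are increasing $\sigma$-fields $\mathcal F_t$, containing everything that the trainer knows just before $y_t$ is returned, such that the conditional distributions $\nu_t$ of $y_t$ given $\mathcal F_t$ satisfy
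\[
\Pr\big[\TV(\nu_t,A_t[P])\le\eta\ \text{ for all }t\big]\ge1-\beta .
\]
In particular, for any set $B_t$ that the trainer chooses before seeing $y_t$,
\begin{equation}
\label{EQ:valid}
\Pr[y_t\in B_t]\le \E A_t[P](B_t)+\eta+\beta .
\end{equation}
So every guarantee that an experiment has on new data survives, and the custodian need not know what the guarantee is. Splitting $km$ points into $k$ blocks is $(0,0)$-fresh.

We need two elementary consequences of privacy. First, if $\TV(Q,Q')\le\rho\le1/(4m)$, then
\begin{equation}
\label{EQ:with}
\begin{aligned}
A[Q](B)&\le e^{2\eps m\rho}A[Q'](B)+\delta,\\
\TV(A[Q],A[Q'])&\le3\eps m\rho+m\rho\,(\delta-\eps)_+ .
\end{aligned}
\end{equation}
To see this, replace $Q'$ by $Q$ in one coordinate at a time. Let $\phi(z)$ be the probability of $B$ when that coordinate equals $z$. Since $e^\eps-1\le2\eps$,
\[
Q\phi-Q'\phi\le\rho(\max\phi-\min\phi)\le\rho(2\eps Q'\phi+\delta).
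\]
Iterating $m$ times gives both bounds. Below we always have $\delta\le\eps$, so the last term in Eq.~\eqref{EQ:with} vanishes.

Second, if lists $V,V'$ of length $r>m$ differ in one point, then
\begin{equation}
\label{EQ:without}
A\langle V\rangle(B)\le\Big(1+\frac{2\eps m}{r}\Big)A\langle V'\rangle(B)+\frac{\delta m}{r}.
\end{equation}
Indeed, let $p,p'$ be the probabilities of $B$ given that the differing point is drawn, and let $p_0$ be the probability given that it is not. Privacy gives $p\le e^\eps\min(p',p_0)+\delta$. The two probabilities in Eq.~\eqref{EQ:without} differ by $(m/r)(p-p')$, and $\min(p',p_0)\le A\langle V'\rangle(B)$.

\section{Experimental Protocol}
\label{SE:proto}

\subsection{Tools and Parameters}

Besides classical facts of probability, the upper bounds use two known results.

{\em Averages} \cite[Theorem 1.2]{GLL26}. There is a mechanism that answers $K$ adaptively chosen queries $q:X\to[0,1]$, all within $\tau$ of $Pq$ with probability at least $1-\beta_0$. It uses $(\sqrt K/\tau+1/\tau^2)\,\mathrm{polylog}(2K/\tau\beta_0)$ points from $P$. We call it the {\em oracle}.

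{\em Composition} \cite{WRRW23}. Suppose that step $j$ of an adaptive procedure is $(\eps_j,\delta_j)$-private given the earlier outputs. The parameters may depend on those outputs. If always $\sum\eps_j^2\le v$ and $\sum\delta_j\le\delta'$, then for every $\delta''\in(0,1)$ the procedure is private with parameters
\[
\big(\sqrt{2v\ln(1/\delta'')}+v/2,\ \ \delta'+\delta''\big).
\]

Fix $\eta,\beta\in(0,1/2)$. Assume
\begin{equation}
\label{EQ:delta}
\delta\le c_0\,\eta^2/(km^2)
\end{equation}
for a sufficiently small absolute constant $c_0$. The notation $\tilde O$ hides powers of $\log(km/\eta\beta)$. Put
\begin{gather*}
\tau=\frac{\eta}{1000m},\qquad \kappa=m\tau^2,\qquad U=\lceil1/\kappa\rceil,\\
J=\lceil\log_2(2/\beta)\rceil,\qquad \beta_0=\frac{\beta}{20J},\\
\sigma=\frac{\eta}{8\ln((k+U)/\beta_0)} .
\end{gather*}
Note that $U=O(m/\eta^2)$.

The custodian works in at most $J$ {\em epochs}. Each epoch has four new, disjoint data sets:
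\begin{itemize}
\item a {\em work set} $S=(x_1,\dots,x_s)$;
\item a {\em check set} $V$ of $2r$ points;
\item a {\em spare set} of $2mU$ points;
\item the data of an oracle for $2mU$ queries, with accuracy $\tau$ and failure probability $\beta_0$.
\end{itemize}
The sizes $r$ and $s$ are fixed in Lemmas~\ref{LM:check} and \ref{LM:floor}.

\subsection{Weights}

Let $\hat P$ be the empirical distribution of $S$, and fix any $x_0\in X$. Let
\[
\psi(u)=2\ln(1+e^u).
\]
Then $0<\psi'<2$ and $0<\psi''\le\min(\psi',1/2)$. Consequently, for $|h|\le1$,
\begin{equation}
\label{EQ:taylor}
\psi(u+h)\le\psi(u)+\psi'(u)(h+2h^2).
\end{equation}

The custodian keeps a function $f:X\to\mathbb R$, which is zero at the start of an epoch. It defines weights $w=\psi'(f)$, a measure $\mu=w\hat P$ of total mass $M$, and the distribution
\[
Q=\frac{\mu+(1/2-M)_+\,\mathbf 1_{x_0}}{\max(M,1/2)} .
\]
For fixed $f$, changing one point of $S$ changes the numerator by at most $6/s$ in $\ell_1$. Hence it changes $Q$ by at most $12/s$ in total variation.

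\subsection{Answers and Alarms}

Given an experiment $A$, the custodian adds Laplace noise of scale $\sigma$ to
\[
\TV(A[Q],A\langle V\rangle).
\]
If the sum is at most $5\eta/8$, it returns a new draw from $A[Q]$. Otherwise it raises an {\em alarm}, repairs $f$, and tests $A$ again.

After the $U$th repair the epoch is {\em exhausted}, and the pending round moves to a new epoch. If all epochs are exhausted, the remaining answers are arbitrary.

\subsection{Repairs}

A repair has four steps.

\begin{enumerate}
\item {\em Draw a context.} Take $2m$ unused spare points $p_1,\dots,p_{2m}$. Draw $8m$ independent uniform indices of $S$, and keep each drawn point $x_i$ with probability $w(x_i)/2$. Let $p'_1,\dots,p'_{2m}$ be the first $2m$ points kept, padded with $x_0$ if there are too few. Draw $u$ uniformly from $[0,1]$. Independently for each $j$, set $c_j=p_j'$ with probability $u^2$, and $c_j=p_j$ otherwise.

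\item {\em Draw features.} For $z\in X$, let $K_z$ be the output distribution of $A$ when $z$ is put in a uniformly random position and the other $m-1$ inputs are drawn without replacement from $c=(c_1,\dots,c_{2m})$. Draw $o_1,\dots,o_m$ independently from $K_{x_0}$, and set
\[
q_j(z)=\min\Big\{\frac{K_z(o_j)}{3K_{x_0}(o_j)},\,1\Big\},\qquad j\le m .
\]
Set $q_j\equiv1$ for $m<j\le2m$.

\item {\em Ask the oracle.} Obtain estimates $a_j$ of $Pq_j$, clipped to $[0,1]$.

\item {\em Fit.} Write $h_b=\sum_jb_jq_j$, and start from $b=0\in\mathbb R^{2m}$. Repeat the following $4m$ times. Choose $j$ uniformly. Add Laplace noise of scale $\tau$ to $\hat P\big(\psi'(f+h_b)q_j\big)$, clip the sum to $[0,2]$, and call it $a'$. Replace $b_j$ by $(b_j+a_j-a')/2$. At the end, replace $f$ by $f+h_b$.
\end{enumerate}

We always have $|b_j|\le2$. Therefore $\|f\|_\infty\le4mU$ throughout the epoch.

\section{Fresh-Test Theorem}
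\label{SE:fresh}

We study one epoch, conditionally on all earlier epochs. We analyze an {\em ideal} process in which every oracle answer is also clipped to $[Pq_j-\tau,Pq_j+\tau]$. It agrees with the real process except with probability $\beta_0$.

Progress is measured by the potential
\[
\Phi(f)=\hat P\psi(f)-Pf .
\]
Call an alarm {\em true} if $\TV(A[Q],A[P])\ge\eta/4$. We show that alarms are reliable, that each true alarm lowers $\Phi$ by order $\eta^2/m$, and that privacy keeps $\Phi$ from falling far.

\subsection{Alarms Are Reliable}

\begin{lemma}[Check]
\label{LM:check}
For a suitable $r=\tilde O(m^2/\eta^4)$, the following holds with probability at least $1-2\beta_0$. Every alarm of the epoch is true, and every answer is drawn from a distribution within $\eta$ of $A[P]$.
\end{lemma}
\begin{proof}
First fix $A$ and $V$. Split $V$ at random into halves $V_1,V_2$.

Suppose that two distributions satisfy $p(B)\le(1+a)p'(B)+d$ for all $B$, and also with $p,p'$ exchanged, where $a\le1$. Then $|p-p'|\le a\min(p,p')+e$ pointwise, for a function $e\ge0$ of sum at most $2d$. Thus
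\[
(\sqrt p-\sqrt{p'})^2\le\frac{|p-p'|^2}{\max(p,p')}\le a|p-p'|+e,
\]
and summing gives $\|\sqrt p-\sqrt{p'}\|_2^2\le a^2+4d$.

By Eq.~\eqref{EQ:without}, exchanging one point of $V_1$ therefore moves the vector $Z=\sqrt{A\langle V_1\rangle}$ by at most $\zeta$, where
\[
\zeta^2=4m^2/r^2+4\delta m/r .
\]
Reveal the members of $V_1$ one at a time. Any two choices of the next member can be coupled so that the completed halves differ in at most one point. So the Doob martingale of $Z$ has increments of norm at most $\zeta$, and $\E\|Z-\E Z\|_2^2\le r\zeta^2$.

Compare $V_1$ with an independent copy. Using $\TV(p,p')\le\|\sqrt p-\sqrt{p'}\|_2$, convexity, and $\E A\langle V_1\rangle=A\langle V\rangle$, we get
\[
\E\TV(A\langle V_1\rangle,A\langle V\rangle)\le\sqrt{8m^2/r+8\delta m}\le\eta/64
\]
once $r\ge2^{16}m^2/\eta^2$. Hence, for every $V$, with probability at least $1/2$ both $A\langle V_1\rangle$ and $A\langle V_2\rangle$ are within $\eta/16$ of $A\langle V\rangle$.

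Let $B=\{y:A\langle V_1\rangle(y)>A[P](y)\}$. If $\TV(A\langle V\rangle,A[P])>\eta/4$, then on the event just described
\[
A\langle V_2\rangle(B)-A[P](B)>\eta/16 .
\]
Now let $V$ be random. Then $V_2$ is independent of $B$, and $A\langle V_2\rangle(B)$ is a $U$-statistic of order $m$ with kernel in $[0,1]$ and mean $A[P](B)$. Hoeffding's inequality for such statistics \cite{H63} gives
\begin{equation}
\label{EQ:tail}
\Pr\Big[\TV(A\langle V\rangle,A[P])>\frac\eta4\Big]\le2e^{-\lfloor r/m\rfloor\eta^2/128}.
\end{equation}

Finally, fix all data and coins other than $V$. The epoch depends on $V$ only through the string of alarms and non-alarms. This string has length at most $k+U$ and contains at most $U$ alarms. So at most $(k+U+1)^{U+1}$ different experiments can be tested, and their list does not depend on $V$. By Eq.~\eqref{EQ:tail} with $r=\tilde O(mU/\eta^2)$, all of them satisfy $\TV(A\langle V\rangle,A[P])\le\eta/4$, except with probability $\beta_0$.

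All test noises are at most $\eta/8$ in absolute value, except with probability $\beta_0$. Both claims now follow from the triangle inequality.
\end{proof}

\subsection{True Alarms Give Useful Features}

For the features drawn in a repair, define
\[
\Lambda=\sup_{b\in\mathbb R^{2m}}\big\{\Phi(f)-\Phi(f+h_b)-\|b\|_2^2\big\}\ \ge0 .
\]

\begin{lemma}[Witness]
\label{LM:witness}
Conditionally on $S$, $V$ and the history up to a true alarm, $\E\Lambda\ge40\kappa$.
\end{lemma}
\begin{proof}
By Eq.~\eqref{EQ:taylor}, if $|h|\le1$ then
\begin{equation}
\label{EQ:gain}
\Phi(f)-\Phi(f+h)\ge Ph-\mu h-2\mu(h^2).
\end{equation}

If $M<1/2$, give each constant feature the coefficient $1/(8m)$. Then $h_b\equiv1/8$, and Eq.~\eqref{EQ:gain} gives $\Lambda\ge1/32\ge40\kappa$.

Now let $M\ge1/2$, so that $\mu=MQ$. Each drawn point is kept with probability $M/2\ge1/4$. So with probability at least $1/2$ no padding is needed, and we condition on this event. Given $\theta=u^2$, the points $c_j$ are then independent with distribution
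\[
R=R_\theta=(1-\theta)P+\theta Q .
\]

Choose $B$ with $A[Q](B)-A[P](B)\ge\eta/4$. This set is used only in the analysis. Let $\phi$ be the symmetrization of $x\mapsto\Pr[A(x)\in B]$, and put $g(z)=K_z(B)$. Then $g(z)$ is the average of $\phi(z,c_T)$ over the subsets $T\subseteq\{1,\dots,2m\}$ of size $m-1$.

{\em The signal.} We have
\[
\frac{d}{d\theta}A[R_\theta](B)=m\,\E_c[Qg-Pg].
\]
Integrate over $\theta$ and substitute $\theta=u^2$. This gives
\begin{equation}
\label{EQ:signal}
\E\big[u\,(Qg-Pg)\big]\ge\frac{\eta}{8m}.
\end{equation}

{\em The variance.} Take the Hoeffding decomposition \cite{H48} of $\phi$ under $R^m$. Let $\phi_d$ be its component in $d$ variables, with second moment $v_d$. Orthogonality gives $\sum_{d\ge1}\binom md v_d=\Var\phi\le1/4$. Also,
\[
g(z)-Rg=\sum_{d=1}^m\frac{\binom{m-1}{d-1}}{\binom{2m}{d-1}}\sum_{|T|=d-1}\phi_d(z,c_T).
\]
These terms are orthogonal when $z$ and the $c_j$ are independent draws from $R$. Hence
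\begin{align*}
\E_c\Var_Rg&=\sum_{d=1}^m\frac{\binom{m-1}{d-1}^2}{\binom{2m}{d-1}}\,v_d\\
&\le\sum_{d=1}^m\frac{d\,2^{1-d}}{m}\binom mdv_d\le\frac1{4m}.
\end{align*}
This is why the context has $2m$ points: with only $m-1$, the variance could be of order one. Since $R\ge u^2Q$, we obtain
\begin{equation}
\label{EQ:var}
\E\big[u^2\Var_Qg\big]\le\frac1{4m}.
\end{equation}

{\em Approximation by features.} Put
\[
\hat g=\frac3m\sum_{j\le m}\mathbf 1\{o_j\in B\}\,q_j .
\]
Given $c$, the value $\hat g(z)$ is an average of $m$ independent variables in $[0,3]$. Its variance is at most $9/(4m)$, and its mean is
\[
\sum_{y\in B}\min\{K_z(y),3K_{x_0}(y)\}\in[g(z)-\delta,\ g(z)],
\]
because $A$ is private and $e^\eps<3$. Eqs.~\eqref{EQ:delta}, \eqref{EQ:signal} and \eqref{EQ:var} now give
\begin{align*}
\E\big[u(Q\hat g-P\hat g)\big]&\ge\frac\eta{8m}-\delta\ge\frac{\eta}{10m},\\
\E\big[u^2\Var_Q\hat g\big]&\le\frac1{2m}+\frac{\delta^2}2+\frac9{4m}\le\frac3m .
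\end{align*}

Let $\lambda=\eta/600$ and $h=-\lambda u(\hat g-Q\hat g)$. Then $|h|\le1$ and $\mu h=0$. Spreading the constant term over the $m$ constant features, we can write $h=h_b$ with every $|b_j|\le3\lambda/m$. So $\|b\|_2^2\le18\lambda^2/m$. By Eq.~\eqref{EQ:gain} and $M\le2$,
\[
\E\Lambda\ge\frac{\lambda\eta}{10m}-\frac{12\lambda^2}m-\frac{18\lambda^2}m=\frac{\eta^2}{12000\,m}.
\]
Removing the conditioning costs a factor of two, and $\eta^2/(24000m)\ge40\kappa$.
\end{proof}

\subsection{Repairs Lower the Potential}

\begin{lemma}[Repair]
\label{LM:repair}
The conditional expected change of $\Phi$ in a repair is at most $-16\kappa$ after a true alarm, and at most $4\kappa$ after any alarm.
\end{lemma}
\begin{proof}
Fix the features and the oracle answers. Step 4 is noisy random coordinate descent \cite{N12}, with step size $1/2$, on
\[
G(b)=\hat P\psi(f+h_b)-\sum_ja_jb_j+\tfrac12\|b\|_2^2 .
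\]
This function is $1$-strongly convex, and $\partial_j^2G\le2$. If the partial derivative is observed with error $e$, one step changes $G$ by at most
\[
-\tfrac14(\partial_jG)^2+\tfrac14e^2 .
\]
Clipping cannot increase the error, so $\E e^2\le2\tau^2$. Strong convexity gives $\|\nabla G\|_2^2\ge2(G-\min G)$. Thus each step multiplies the expected gap $G-\min G$ by at most $1-1/(4m)$ and adds at most $\tau^2/2$. After $4m$ steps,
\begin{equation}
\label{EQ:descent}
\E G(b)-G(0)\le-\tfrac12\big(G(0)-\min G\big)+2\kappa .
\end{equation}

Since $|a_j-Pq_j|\le\tau$, every $b$ satisfies
\[
\Big|\sum_jb_j(a_j-Pq_j)\Big|\le\tfrac12\|b\|_2^2+\kappa .
\]
It follows that $G(0)-\min G\ge\Lambda-\kappa$, and that
\[
\Phi(f+h_b)-\Phi(f)\le G(b)-G(0)+\kappa .
\]
By Eq.~\eqref{EQ:descent}, the expected change of $\Phi$ is at most $-\Lambda/2+3.5\kappa$. Now use Lemma~\ref{LM:witness} and $\Lambda\ge0$.
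\end{proof}

\subsection{Privacy Bounds the Potential}

\begin{lemma}[Floor]
\label{LM:floor}
For a suitable $s=\tilde O(\eps m\sqrt k/\eta+m^2/\eta^2)$, the function $f$ at the end of the epoch satisfies $\E\Phi(f)\ge-1$.
\end{lemma}
\begin{proof}
Draw in advance all $8mU$ indices that Step 1 might use, and condition on this list $I$. Take $s\ge80mU$, so that at least nine tenths of the indices lie outside $I$.

Fix $i\notin I$ and all data other than $x_i$. The point $x_i$ is used in three kinds of steps. By Eq.~\eqref{EQ:with} with $\rho=12/s$, and by the privacy of Laplace noise, these are:
\begin{itemize}
\item at most $k$ answers, each $(24\eps m/s,\delta)$-private;
\item at most $k+U$ tests, each $(36\eps m/(s\sigma),0)$-private;
\item at most $4mU$ fitting steps, each $(2/(s\tau),0)$-private.
\end{itemize}
Everything else, including the choices of the trainer, is computed from these outputs and from quantities independent of $x_i$.

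Let $L=4mU$. The sum of the squared privacy parameters is
\[
v=\tilde O\Big(\frac{\eps^2m^2k/\eta^2+m^4/\eta^4}{s^2}\Big).
\]
Choose $s$ so that $v\le1/(16\ln(2L))$. By Eq.~\eqref{EQ:delta}, $k\delta\le1/(2L)$. Composition shows that the map $x_i\mapsto f$ is $(1/2,1/L)$-private.

Let $x'$ be a new draw from $P$. Recall that $0\le f_+\le L$. Apply privacy to the replacement of $x_i$ by $x'$, and integrate over the level sets of $f_+(x')$. This gives
\[
\E Pf_+=\E f_+(x')\le e^{1/2}\,\E f_+(x_i)+1 .
\]
We have $\psi(f)\ge2f_+$ and $2\cdot0.9>e^{1/2}$. Summing over $i\notin I$ gives $\E\hat P\psi(f)\ge\E Pf_+-1\ge\E Pf-1$.
\end{proof}

\subsection{Counting Repairs}

The four lemmas combine into the main result.

\begin{theorem}[Fresh Test]
\label{TM:fresh}
Let $1/m\le\eps\le1$ and $\eta,\beta\in(0,1/2)$, and let $\delta$ satisfy Eq.~\eqref{EQ:delta}. There is an $(\eta,\beta)$-fresh custodian for $k$ adaptively chosen $(\eps,\delta)$-private experiments that uses
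\[
n=\tilde O\Big(\frac{\eps m\sqrt k}{\eta}+\frac{m^2}{\eta^4}\Big)
\]
points. The bound does not depend on $X$ or $Y$.
\end{theorem}
\begin{proof}
Let $N$ be the number of repairs in an ideal epoch, and let $N_0$ be the number that follow alarms that are not true. Lemma~\ref{LM:check} gives $\E N_0\le2\beta_0U\le U/10$. Since $\Phi(0)=2\ln2<1.4$, Lemmas~\ref{LM:repair} and \ref{LM:floor} give
\[
16\kappa\,\E N-20\kappa\,\E N_0\le2.4 .
\]
Hence $\E N\le0.15U+0.125U<U/2$. By Markov's inequality, an epoch is exhausted with conditional probability at most $1/2$.

So, except with probability $2^{-J}+3J\beta_0\le\beta$, the real and ideal processes agree, the epochs do not run out, and the conclusion of Lemma~\ref{LM:check} holds in every epoch. Let $\mathcal F_t$ consist of all the data and all coins tossed before the final draw of round $t$. On the good event, $\nu_t=A_t[Q]$ is within $\eta$ of $A_t[P]$ for every $t$.

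The oracle uses $\tilde O(\sqrt{mU}/\tau+1/\tau^2)=\tilde O(m^2/\eta^2)$ points. Adding the four sets over $J$ epochs gives the stated size.
\end{proof}

\section{Post-Selection with Rare Failures}
\label{SE:rare}

Eq.~\eqref{EQ:valid} has an additive error in each round. That is too weak for very small $p$-values, or for making all $k$ conclusions correct together. For pure privacy, a second use of Theorem~\ref{TM:fresh} turns it into a multiplicative error.

\begin{theorem}[Rare failures stay rare]
\label{TM:rare}
For $(\eps,0)$-private experiments there is a custodian with $n=\tilde O(\eps m\sqrt k+m^4)$ that has the following property. For every $P$, every trainer, and all sets $B_t$ that the trainer chooses before seeing $y_t$,
\[
\Pr[y_t\in B_t\text{ for some }t]\le\beta+2\sum_{t=1}^k\E A_t[P](B_t).
\]
\end{theorem}
\begin{proof}
Run two custodians from Theorem~\ref{TM:fresh} on disjoint data, each with $\eta=1/25$ and failure probability $\beta/8$.

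The first receives $A=A_t$ and draws a candidate $y$ from $\nu=A[Q]$. It also releases $\ell$, which is $\ln\nu(y)$ plus Laplace noise of scale $c/\log(k/\beta)$ for a small constant $c$. By Eq.~\eqref{EQ:with}, changing one work point changes $\ln\nu(y)$ by at most $24\eps m/s$. So these extra releases increase $s$ in Lemma~\ref{LM:floor} only by a logarithmic factor. The other lemmas are unaffected.

The second estimates $\ln A[P](y)$. Its experiment reads a list $W$ of $m'=Cm^2$ points, for a large constant $C$, and computes $\xi=A\langle W\rangle(y)$. Pure privacy gives $\xi>0$. The output is $\ln\xi$ plus Laplace noise of scale $0.01$, clipped to the range of $\ln\xi$ and rounded to a multiple of $0.01$.

By Eq.~\eqref{EQ:without}, changing one point changes $\xi$ by a factor of at most $1+a$, where $a=2\eps m/m'$. So this experiment is $(\eps',0)$-private with $\eps'=100a\le1$ and $\eps'm'=200\eps m$. On new data $\E\xi=A[P](y)$. Each increment of the Doob martingale of $\xi$ is at most $a$ times its current value, so
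\[
\E\xi^2\le(1+a^2)^{m'}(\E\xi)^2\le e^{4/C}(\E\xi)^2 .
\]
By Chebyshev's inequality, the output on new data is within $0.05$ of $\ln A[P](y)$ with probability at least $0.9$. Submit the experiment $O(\log(k/\beta))$ times, and let $\ell'$ be the median result.

Accept $y$ if $\ell\le\ell'+0.3$. Otherwise draw another candidate, up to $T=\lceil\log_4(2k/\beta)\rceil$ in all. If none is accepted, answer arbitrarily. Each custodian serves $\tilde O(k)$ rounds, which gives the stated $n$.

By Theorem~\ref{TM:fresh} and Azuma's inequality, the following holds except with probability $\beta/2$: every $\nu$ is within $1/25$ of its target, and every $\ell$ and $\ell'$ is accurate to $0.05$. Call a candidate {\em high} if $\nu(y)>e^{0.2}A[P](y)$. On the good event, only high candidates are rejected, and every accepted candidate has $\nu(y)\le e^{0.4}A[P](y)\le1.5A[P](y)$.

A distribution within $1/25$ of $A[P]$ gives a high candidate with probability at most $0.04/(1-e^{-0.2})<1/4$. So, given the start of round $t$, the probability that the first $j-1$ candidates come from such distributions and are all high is at most $4^{1-j}$. The next candidate lies in $B_t\cap\{\nu\le1.5A[P]\}$ with conditional probability at most $1.5A[P](B_t)$. Summing over $j$, the probability that the good event holds and $y_t\in B_t$ is at most $2\E A_t[P](B_t)+4^{-T}$. Now sum over $t$.
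\end{proof}

\section{Post-Selection Lower Bounds}
\label{SE:lower}

Could a different custodian use much less data? In this section $\eta\le1/200$ and $\beta\le1/100$, and $c,m_0,k_0$ are positive absolute constants. The experiments are purely private, so the bounds hold for every $\delta\ge0$.

\begin{theorem}[Splitting is optimal at first]
\label{TM:split}
Let $\eps=1$ and $m\ge m_0$. On a domain of $2m$ points, every custodian that guarantees Eq.~\eqref{EQ:valid} needs $n\ge c\min\{km,m^2\}$.
\end{theorem}
\begin{proof}
By the Gilbert--Varshamov bound, there is a set $\mathcal V\subseteq\{\pm1\}^m$ of size at least $e^{m/8}$ whose members differ pairwise in at least $m/4$ coordinates. Let $\gamma=160/\sqrt m$. Under $P_v$, a point consists of a uniform index $j\in\{1,\dots,m\}$ and a sign of mean $\gamma v_j$.

The experiment finds, for each $j$, the sign $s_j$ of the first input with index $j$, or $s_j=0$ if there is none. It outputs independent signs $y_j$ with means $s_j/5$. One input affects at most two coordinates, and $(3/2)^2<e$. So the experiment is $(1,0)$-private.

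Fix $v'\ne v$ in $\mathcal V$. Let $D$ be the set of coordinates where they differ, and let $Z=\sum_{j\in D}v_jy_j$. Under $A[P_v]$,
\[
\E Z\ge(1-1/e)\gamma|D|/5\ge\gamma|D|/8 .
\]
The events that two given indices occur in the input are negatively correlated, so $\Var Z\le|D|$. Chebyshev's inequality gives
\[
\Pr\big[\langle y,v'\rangle\ge\langle y,v\rangle\big]=\Pr[Z\le0]\le\frac{256}{\gamma^2m}=0.01 .
\]

Rank $\mathcal V$ by inner product with $y$, breaking ties by a fixed rule. For a distribution $\pi$ on $\mathcal V$, let $C(y,\pi)$ consist of the members such that those ranked above them have $\pi$-mass at most $0.1$. By Markov's inequality, $C(y,\pi)$ is a $90\%$ confidence set for $v$ on new data, for every $\pi$.

Run $3m$ rounds, using $\lceil3m/k\rceil$ independent copies of the custodian in turn. As in the weighted majority algorithm \cite{LW94}, start with weight one on each member of $\mathcal V$, and let $\pi_t$ be the normalized weights in round $t$. After seeing the result, let $v^{(t)}$ be the lowest-ranked member of the confidence set, and double the weights of its other members. The total weight grows by a factor of at most $1.1$.

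By Eq.~\eqref{EQ:valid}, each confidence set misses $v$ with probability at most $0.2$. So with probability at least $0.6$, at least half of the sets contain $v$. In that case $v=v^{(t)}$ for some $t$. Otherwise its final weight would be at least $2^{3m/2}>2^m1.1^{3m}$, which exceeds the total weight.

Now draw $v$ uniformly. Each data point carries at most $\gamma^2$ nats of information about $v$, and we have found a list of $3m$ candidates that contains $v$ with probability at least $0.6$. Fano's inequality for lists gives
\[
n\lceil3m/k\rceil\gamma^2\ge0.6\big(m/8-\ln(3m)\big)-\ln2 .
\]
This is the claimed bound.
\end{proof}

For many rounds we use a theorem of Steinke and Ullman \cite{SU15}. There is a constant $C$ such that, for every $n'$, on some finite domain no mechanism with $n'$ points answers $Cn'^2$ adaptively chosen queries with values in $[0,1]$, all within $0.1$ of their means, with probability $2/3$.

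\begin{theorem}[The square root is necessary]
\label{TM:sqrt}
For $k\ge k_0$ and $1/m\le\eps\le1$, being $(\eta,\beta)$-fresh on all finite domains requires $n\ge c\,\eps m\sqrt{k/\log k}$.
\end{theorem}
\begin{proof}
Given a distribution $P'$, let $P$ equal $P'$ with probability $1/(\eps m)$, and a new symbol $\perp$ otherwise. Except with probability $0.1$, we can simulate $n$ points from $P$ using $n'=\lceil10n/(\eps m)\rceil$ points from $P'$.

For a query $q$, put $q(\perp)=0$. Let the experiment output a bit that equals one with probability
\[
\frac14+\frac12\prod_{i=1}^m\Big(1-\frac\eps2q(x_i)\Big).
\]
One input changes this probability by at most $\eps/4$, so the experiment is $(\eps,0)$-private. On new data its mean is $\frac14+\frac12(1-p/(2m))^m$, where $p=P'q$. This function of $p$ has slope at most $-1/8$ on $[0,1]$.

Repeat each experiment $O(\log k)$ times. By freshness and Azuma's inequality, with probability at least $0.9$ every average of the repeated bits is within $0.01$ of the corresponding mean. This determines every $p$ to within $0.08$. So $\Omega(k/\log k)$ adaptive queries are answered from $n'$ points, and \cite{SU15} gives $n'=\Omega(\sqrt{k/\log k})$.
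\end{proof}

Data splitting and Theorems~\ref{TM:fresh}, \ref{TM:split} and \ref{TM:sqrt} together give the following.

\begin{theorem}[Price of fresh tests]
\label{TM:price}
Fix $\eta\in(0,1/200]$ and $\beta\in(0,1/100]$. Let $\eps=1$ and $m\ge m_0$, and let $\delta$ satisfy Eq.~\eqref{EQ:delta}. Up to powers of $\log(km)$, the least $n$ for which $(\eta,\beta)$-fresh custodians exist on all finite domains is
\[
\min\{km,\ m^2+m\sqrt k\}\asymp
\begin{cases}
km,&k\le m,\\
m^2,&m\le k\le m^2,\\
m\sqrt k,&k\ge m^2 .
\end{cases}
\]
\end{theorem}

\section{Practical Issues}
\label{SE:issues}

\subsection{Possession of Data}

The theorems require that the trainer see the reused data only through private experiments. They do not cover a benchmark whose test data are public, which is the case that Weng \cite{Weng24} criticizes most. They show what an independent custodian can offer instead. The trainer may fit and discard any number of networks on his own data, and the results that the custodian returns remain valid.

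\subsection{Resources}

We have counted data points only. The custodian evaluates output probabilities of the experiments, which can take exponential time. We do not know whether an efficient custodian reaches the same bound.

Three quantitative questions also remain open: the best additive term when $\eps$ is much smaller than one, whether $m^4$ can be replaced by $m^2$ in Theorem~\ref{TM:rare}, and the best dependence on $\eta$. For averages, the additive term of \cite{GLL26} is smaller than ours.

\section{Conclusions}
\label{SE:concl}

(A) Reused data can stand in for a new test, for every private experiment and whatever its purpose. (B) Up to logarithmic factors, $k$ such tests of size $m$ cost $\min\{km,m^2+m\sqrt k\}$ points, and no protocol does better. (C) For many rounds of purely private experiments, the same leading cost also keeps rare failures rare, so that all conclusions can hold together.

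\end{document}
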